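# Sampled Joint Chance Constraints with Gaussian Data: Multiparameter Regularization Is Asymptotically Globally Optimal in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the mixed-integer problem obtained by drawing $S$ scenarios of a joint chance constraint in $n$ variables. The constraint has a fixed number of rows. They are affine in a Gaussian vector, may be correlated, and may be nonconvex in the decision. We assume dimension-free smoothness and a nondegenerate global solution of the underlying problem, at which no deterministic constraint is active. For $n\to\infty$ and $S/n\to\infty$, we determine the term of order $(n/S)^{2/3}$ in the optimal value. We then show that local optimization recovers all of this term. The algorithm gives each row its own regularization parameter, starts in a fixed sublevel set, and computes only approximate second-order stationary points. For every $\eta>0$, a number of local solves independent of $n$ and $S$ yields, with probability tending to one, a feasible point within $\eta(n/S)^{2/3}$ of the global optimum.

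**Keywords** Chance constrained programming · Joint constraints · Regularization · Global optimality · Random fields

**Mathematics Subject Classification** 90C15 · 90C26 · 60G60

## 1 Introduction

A chance constrained problem (CCP) asks for the cheapest decision that satisfies a system of random inequalities with a prescribed probability. Replacing the distribution by $S$ scenarios gives a mixed-integer program [3], which is NP-hard in general [4]. Adam and Branda [1] proposed to solve instead a sequence of smooth problems with an increasing regularization parameter. In their experiments this came within half a percent of the mixed-integer solvers, while a local method without regularization lost more than five percent. Their theory guarantees only stationarity. We ask whether such a method can be globally optimal.

We first recall what is known. The method of [1] was extended to joint constraints in [2]. Other smoothing and penalty methods are analyzed in [5–8]. These works prove convergence of global minimizers to global minimizers, or of stationary points to stationary points. The sample creates many artificial local minima, see [5]. We know of no result that places the output of a local method at the mixed-integer optimum on the scale at which the best of these minima compete. In fixed dimension this scale is $S^{-2/3}$, as in the cube-root asymptotics of Kim and Pollard [9]. In high dimension it is $(n/S)^{2/3}$.

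We prove such a result for joint constraints with a fixed number of Gaussian rows, under the regularity conditions of Assumption 2.1. The rows may depend on arbitrary, overlapping groups of variables. We change the scheme of [1] in two ways: the regularizing function is the normal distribution function, and each row has its own parameter. We also compute the optimal value and the true reliability of the mixed-integer solution on this scale.

Our approach uses ideas from spin glass theory. Near its solution, the sampled problem resembles a quadratic form plus one Brownian field per row. For a single isotropic field, full replica symmetry breaking was predicted in [10], and Parisi-type formulas are proved in [11, 12]. Subag [13] showed that, for spherical models with full replica symmetry breaking, the edge of the Hessian spectrum leads an algorithm to the ground state. He also raised the question for Euclidean fields. Sellke [14] used the same edge to bound the value of local optima. Huang and Sellke [15] described the algorithmic threshold of multi-species models by monotone paths with two phases. Algorithmic thresholds for projections of a Gaussian sample, with $S/n$ fixed, are studied in [16, 17]. In general such thresholds need not equal the global optimum. Our lower bound is a finite-tree version of Guerra's bound [18], and our count of stationary points follows the idea of [19, 20].

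In a joint constraint each row measures distances in its own metric, and these metrics need not commute. The algorithmic value and Guerra's bound agree if a certain scalar function is monotone along a curve of Perron eigenvectors. The central step of the paper is Lemma 3.2, which writes the derivative of this function as a sum of squares for all possible data.

Section 2 states the algorithm and the theorem. Section 3 constructs the curve. Section 4 solves the limiting Gaussian problem, and Sect. 5 transfers the solution to the sample. Two technical proofs are in the Appendix.

## 2 Problem Formulation and Main Result

We consider the problem

$$\min_{x\in X} f(x)\quad\text{subject to}\quad p(x):=P\Big(\max_{j\in J}g_j(x,\xi)>0\Big)\le\varepsilon, \tag{1}$$

where $X\subset\mathbb R^n$ is closed, $\xi\sim N(0,I_d)$ and

$$g_j(x,\xi)=\xi^\top v_j(x)-r_j(x),\qquad j=1,\dots,K.$$

The set $J\subset\{1,\dots,K\}$ may be random and is independent of $\xi$. The usual joint constraint has $J=\{1,\dots,K\}$. If $J$ selects one of several blocks of rows, we obtain a Gaussian mixture in which the component of each scenario is known.

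Given independent copies $(\xi_i,J_i)$, $i=1,\dots,S$, the sampled problem is

$$\min_{x\in X} f(x)\quad\text{subject to}\quad \hat p_0(x):=\frac1S\,\#\Big\{i:\max_{j\in J_i}g_j(x,\xi_i)>0\Big\}\le\varepsilon. \tag{2}$$

We denote its optimal value by $\hat v$. Put $h=(n/S)^{1/3}$ and let $\Phi$ be the standard normal distribution function. For $s\in(0,\infty)^K$, the regularized problem is

$$\min_{x\in X} f(x)\quad\text{subject to}\quad \hat p_s(x):=1-\frac1S\sum_{i=1}^S\prod_{j\in J_i}\Phi\Big(-\frac{g_j(x,\xi_i)}{h\sqrt{s_j}}\Big)\le\varepsilon. \tag{3}$$

The parameter $t$ of [1] corresponds to $1/(h\sqrt{s_j})$. All data may depend on $n$.

**Assumption 2.1** The numbers $K$ and $\kappa\in(0,1)$ are fixed, $n\to\infty$, $S/n\to\infty$, $d\le n/\kappa$ and $P(j\in J)\ge\kappa$ for all $j$. The functions $f,v_j,r_j$ are continuous, and $|v_j|+|r_j|\ge\kappa$ on $X$. There is a point $x^*$ such that the ball $U$ of radius $\kappa$ around $x^*$ lies in $X$ and, with $f^*=f(x^*)$, the following holds.

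- (a) On $U$, the functions $f,v_j,r_j$ are $C^3$. Their derivatives of orders one to three, and $v_j,r_j$ themselves, have operator norm at most $1/\kappa$. The Gram matrix $(v_j^\top v_l)_{j,l}$ is at least $\kappa I$.
- (b) We have $p(x^*)=\varepsilon$, $|\nabla p(x^*)|\ge\kappa$ and $\nabla f(x^*)+\lambda\nabla p(x^*)=0$ with $\lambda\ge\kappa$. The restriction $A_0$ of $\nabla^2(f/\lambda+p)(x^*)$ to $T_0:=\nabla p(x^*)^\perp$ is at least $\kappa I$.
- (c) If $0<\delta\le\kappa$, $x\in X$, $f(x)\le f^*+\delta$ and $p(x)\le\varepsilon+\delta$, then $|x-x^*|^2\le\delta/\kappa$.

We write "whp" for "with probability tending to one". Positive constants $c,C$ depend only on $\kappa$, $K$ and on parameters that have already been fixed.

### 2.1 The Algorithm

We call $x$ a *second-order point* of (3) if $\hat p_s(x)=\varepsilon$ and, for some $\lambda'\ge0$,

$$|\nabla(f+\lambda'\hat p_s)(x)|\le h^2,\qquad \nabla^2(f+\lambda'\hat p_s)(x)\succeq-hI\ \text{ on }\nabla\hat p_s(x)^\perp. \tag{4}$$

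A warm start is adjusted by a line search. Let $R_s(x)$ minimize $f$ among the points $x+t\nabla f(x)$, $|t|\le h$, at which $\hat p_s\le\varepsilon$. Here $s=0$ is allowed.

**Algorithm 1** for solving problem (2)

Input: an integer $N$.

1. Order the grid $\{1/N,2/N,\dots,N\}^K$ by decreasing $s_1+\dots+s_K$.
2. For the first grid point, find a second-order point of (3) and put it into a pool.
3. For each further grid point $s$, take the best of the points $R_s(x)$ with $x$ in the pool. Find any second-order point of (3) whose objective is not larger, and add it to the pool.
4. Return the best of the points $R_0(x)$ with $x$ in the pool.

**Theorem 2.1** *Let Assumption 2.1 hold. There are $c_0=c_0(\kappa,K)>0$ and a bounded deterministic sequence $\mathcal E=\mathcal E_n$ with the following properties.*

*(i) For every $\eta>0$ there is $N_0=N_0(\eta,\kappa,K)$ such that the following holds whp for each fixed $N\ge N_0$. Step 2 has a solution with $f\le f^*+c_0$. Every run of Algorithm 1 that begins with such a point is well defined and returns a feasible point $\bar x$ of (2) with*

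$$f(\bar x)\le\hat v+\eta\,(n/S)^{2/3}.$$

*(ii) The optimal value satisfies*

$$\hat v=f^*+\lambda\big(\hat p_0(x^*)-\varepsilon\big)-\lambda\big(\mathcal E+o_P(1)\big)(n/S)^{2/3}.$$

*(iii) Every global minimizer $\hat x$ of (2) satisfies*

$$p(\hat x)=\varepsilon-\big(\hat p_0(x^*)-\varepsilon\big)+\big(\tfrac43\mathcal E+o_P(1)\big)(n/S)^{2/3}.$$

*(iv) With $\mathcal E_\iota$ and $\Sigma_j$ defined below, $\lim_{\iota\to0}\limsup_n|\mathcal E-\mathcal E_\iota|=0$ and $\mathcal E\ge c\max_j\operatorname{tr}\Sigma_j-o(1)$.*

By Lemma 5.3, the point $R_0(x^*)$ achieves the first two terms in (ii) up to $o_P(h^2)$. The third term is thus what solving (2) gains over merely making $x^*$ feasible.

### 2.2 The Constant

All functions in this subsection are evaluated at $x^*$. Let

$$T=\{u:\ \nabla r_j^\top u=0,\ v_l^\top Dv_j\,u=0\ \text{ for all } j,l\}.$$

Since $p$ depends on $x$ only through the $r_j$ and the Gram matrix, $T\subset T_0$. Its dimension $m$ is at least $n-K-K^2$. Let $A$ and $\Sigma_j$ be the restrictions to $T$ of the forms $A_0$ and $Dv_j^\top Dv_j$. We write $\operatorname{tr}$ for the trace divided by $m$.

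Let $\pi_j$ be the measure

$$\pi_j(\cdot)=\varphi_j\,P\big(\nabla_xg_j\in\cdot\,,\ j\in J,\ g_l\le0\text{ for }l\in J\setminus\{j\}\ \big|\ g_j=0\big),$$

where $\varphi_j$ is the density of $g_j$ at zero. Put $\gamma_j=\sqrt{2/\pi}\,\pi_j(\mathbb R^n)\in[c,C]$. We use three equivalent parameters $s_j,\theta_j,\sigma_j$, related by

$$\theta_j=\frac{\gamma_j}{\sqrt{8s_j}},\qquad \sigma_j^2=-\frac{d\theta_j}{ds_j}=\frac{4\theta_j^3}{\gamma_j^2}.$$

Fix $\iota\in(0,1]$ and put $\Gamma_j=\Sigma_j+\iota I$. For $y\in\mathbb R^K$ write $\Gamma(y)=\sum_jy_j\Gamma_j$, and similarly $\Sigma(y)$. Define

$$G(y)=(A+\Gamma(y))^{-1},\qquad \chi_j(y)=\operatorname{tr}(\Gamma_jG),\qquad Q_{jl}(y)=\operatorname{tr}(\Gamma_jG\Gamma_lG).$$

A *critical curve* is a smooth curve $(\theta,y)(\tau)$, $\tau\ge\tau_0$, with $\theta>0$, $\sum_j\theta_j=\tau$, $y(\tau_0)=0$ and

$$\theta'=w,\qquad y'=\mu w,\qquad w_j=\sigma_j^2\,(Q(y)w)_j>0 \tag{5}$$

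for a scalar function $\mu>0$. Along it, $e:=-s'$ satisfies $e_j=w_j/\sigma_j^2$ and $e=Q(y)w$. We fix any such curve with the properties of Lemma 3.1 and set

$$\mathcal E_\iota=\frac12\,\theta(\tau_0)\cdot\chi(0)+\frac12\int_{\tau_0}^\infty\big(w\cdot\chi(y)+e\cdot y\big)\,d\tau. \tag{6}$$

*Example 2.1* Maximize $b^\top x$, where $|b|=1$, subject to $P(\zeta_j^\top V_jx\le1,\ j=1,\dots,K)\ge1-\varepsilon$. Here the $\zeta_j$ are independent standard normal vectors, $\varepsilon\in(0,0.05]$ is fixed, and the singular values of the square matrices $V_j$ lie in a fixed compact subset of $(0,\infty)$.

The function $t\mapsto-\log\Phi(1/t)$ has positive first and second derivatives on $(0,1/\sqrt2)$. Hence $-\log(1-p)$ is convex on the bounded convex set $\{p\le0.07\}$ and uniformly strongly convex near the solution. Assumption 2.1 follows.

If all $V_j=I$, one may take $\theta_j$ proportional to $\gamma_j$, and (6) gives

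$$\mathcal E\to\frac94\Big(\frac{K\Phi(z)^{K-1}\Phi'(z)}{2\pi z}\Big)^{1/3},\qquad\text{where }\Phi(z)^K=1-\varepsilon.$$

## 3 Critical Curves

**Lemma 3.1** *There is a critical curve with the following properties.*

*(a) The matrix $\mathcal M:=\operatorname{diag}(\sigma_j^{-2})-Q(y)$ is positive semidefinite.*

*(b) With constants depending on $\iota$, we have $\theta_j\asymp\tau$ and $1+|y|\asymp\tau^{3/2}$. On bounded intervals, $\mu$, $1/\mu$, $1/w_j$, $w'$ and $\mu'$ are bounded.*

*(c) With constants independent of $\iota$, we have $\chi_j(y)\le\min\{C,1/\sigma_j\}$, $e\cdot y\le w\cdot\chi(y)$, $s_j(\tau_0)\le C$ and $c\operatorname{tr}\Sigma_j\le\mathcal E_\iota\le C$.*

*Proof* Let $\theta\ge0$, $\theta\ne0$ and $y\ge0$. All entries of $Q(y)$ are positive and of order $(1+|y|)^{-2}$. So the spectral radius $\varrho$ of $\operatorname{diag}(\sigma_j^2)Q(y)$ is a simple eigenvalue. It has an eigenvector $w\ge0$ with $\sum_j w_j=1$, which depends smoothly on $(\theta,y)$. Moreover, $w_j=\sigma_j^2(Qw)_j/\varrho$ is $\theta_j^3$ times a positive smooth function. Put

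$$B=G^{1/2}\Gamma(w)G^{1/2},\qquad \mu=\frac{3}{2\operatorname{tr}B^3}\sum_j\frac{w_j^3}{\sigma_j^2\theta_j}.$$

Then $\theta'=w$, $y'=\mu w$ is a smooth differential equation that leaves each face $\{\theta_j=0\}$ invariant. On the indices with $\theta_j>0$, differentiate $(\varrho\operatorname{diag}(\sigma_j^{-2})-Q)w=0$ and multiply by $w$. This gives

$$\varrho'\sum_j\frac{w_j^2}{\sigma_j^2}=3(\varrho-1)\sum_j\frac{w_j^3}{\sigma_j^2\theta_j}.$$

Hence the condition $\varrho=1$ is preserved. It implies (a) when $\theta>0$. It also implies $1+|y|\asymp\tau^{3/2}$, so the solutions exist for all $\tau$.

Each ray of the orthant contains exactly one $\theta$ with $\varrho(\theta,0)=1$. For large $L$, map this ray to the point $\theta(L)/L$ of the corresponding solution. We obtain a continuous map of the unit simplex that sends every face into itself. By Brouwer's theorem such a map is onto. So some solution has $\theta_j(L)$ proportional to $\gamma_j$, and then $s_j(L)\asymp L^{-2}$.

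Since $-s_j'=(Qw)_j\asymp\tau^{-3}$, this solution has $s_j\asymp\tau^{-2}$, that is, $\theta_j\asymp\tau$, on $[\tau_0,L]$. Letting $L\to\infty$ along convergent initial points gives the curve. The remaining bounds in (b) hold because a positive matrix with comparable entries has a uniform spectral gap.

For (c), we have $\chi_j^2\le Q_{jj}\le\sigma_j^{-2}$ and $G\preceq A^{-1}$. Further,

$$\operatorname{tr}\big(AG\Gamma(w)G\big)+e\cdot y=w\cdot\chi .$$

This gives $e\cdot y\le w\cdot\chi$ and $e_j=\operatorname{tr}(\Gamma_jG\Gamma(w)G)\le C\,w\cdot\chi$. Also

$$\int w\cdot\chi\,d\tau\le C\int_0^\infty\min\{1,t^{-3/2}\}\,dt.$$

Thus $\mathcal E_\iota\le C$ and $s_j(\tau_0)=\int e_j\,d\tau\le C$. The latter gives $\theta_j(\tau_0)\ge c$, and hence the lower bound on $\mathcal E_\iota$. □

The next lemma is the reason why local and global optimization give the same value.

**Lemma 3.2** *The function $\mu$ is nondecreasing.*

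*Proof* Consider the symmetric trilinear form

$$\mathcal C[a,b,c]=-3\sum_j\frac{a_jb_jc_j}{\sigma_j^2\theta_j}+2\mu\operatorname{tr}\big(\Gamma(a)G\,\Gamma(b)G\,\Gamma(c)G\big).$$

Since $G'=-\mu G\Gamma(w)G$, we have $\mathcal M'=\mathcal C[w,\cdot,\cdot]$. Differentiating $\mathcal Mw=0$ gives

$$\mathcal Mw'=-\mathcal C[w,w,\cdot],\qquad \mathcal C[w,w,w]=0. \tag{7}$$

Write $\mathcal M[a]=a^\top\mathcal Ma$. Put $q_j=w_j^2/\theta_j$, $E=G^{1/2}\Gamma(q)G^{1/2}$ and

$$D=\sum_jq_j^2/\sigma_j^2=\mathcal M[q]+\operatorname{tr}E^2.$$

Differentiating the second equation in (7) and using the first, we get

$$2\mu'\operatorname{tr}B^3=3\mathcal M[w']+6\mu^2\operatorname{tr}B^4-12D.$$

The first equation in (7) also gives $q^\top\mathcal Mw'=3D-2\mu\operatorname{tr}(B^2E)$. Therefore

$$\mathcal M[w']=\mathcal M[w'-q]-\mathcal M[q]+6D-4\mu\operatorname{tr}(B^2E).$$

Substituting, we arrive at

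$$2\mu'\operatorname{tr}B^3=3\,\mathcal M[w'-q]+3\,\mathcal M[q]+6\operatorname{tr}\big[(\mu B^2-E)^2\big].$$

The right-hand side is nonnegative by Lemma 3.1(a). □

## 4 Limiting Gaussian Problem

Let $\mathcal W_j$ be independent white noises on $\mathbb R\times\mathbb R^n$ with control measures $dz\,\pi_j(dq)$. For $u\in T_0$ and $t\ge0$ put

$$H_{j,t}(u)=\frac1{\sqrt n}\int\Big[\Phi\Big(\frac{z+q^\top u}{\sqrt t}\Big)-1_{\{z>0\}}\Big]\mathcal W_j(dz,dq),$$

where for $t=0$ the first term is the indicator of $z+q^\top u>0$. Define

$$H_s=\sum_jH_{j,s_j},\qquad F_s(u)=\tfrac12u^\top A_0u+H_s(u).$$

Let $d_j(u,t)=\int \mathbb E|q^\top u+\sqrt t\,\zeta|\,\pi_j(dq)$ with $\zeta\sim N(0,1)$. Integration in $z$ gives

$$\mathbb E\,H_{j,t}(u)H_{j,t'}(u')=\frac{d_j(u,t)+d_j(u',t')-d_j(u-u',t+t')}{2n}. \tag{8}$$

For $u\in T$, the variable $\nabla_xg_j^\top u$ is centered and independent of all $g_l(x^*,\xi)$. Hence

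$$d_j(u,t)=\gamma_j\sqrt{u^\top\Sigma_ju+t}\qquad(u\in T). \tag{9}$$

By (8), the fields $H_s(b+u)-H_0(b)$ and $\alpha^{-1/4}H_{\alpha s}(\sqrt\alpha\,u)$ have the same law as $H_s(u)$, for any $b\in T_0$ and $\alpha>0$. We call these properties stationarity and scaling. Let $T'$ be the $A_0$-orthogonal complement of $T$ in $T_0$. Its dimension is bounded.

We use Dudley's bound, Gaussian concentration and the Sudakov–Fernique inequality as in [21]. Put $\omega(u)=\sqrt{\log(3+|u|)}$.

**Lemma 4.1** *Fix $0<s_-<s_+$. Whp, for all $j$, $t\in[s_-,s_+]$, $1\le i+k\le3$ and $|u-u'|\le\sqrt t$, the quantities*

$$t^{i+k/2}\|\partial_t^i\nabla^kH_{j,t}(u)\|,\qquad |H_{j,t}(u)-H_{j,0}(u)|,\qquad |H_{j,0}(u')-H_{j,0}(u)|$$

*are at most $Ct^{1/4}\omega(u/\sqrt t)$, where $C$ does not depend on $s_\pm$.*

*Proof* By scaling we may take $t\in[1,2]$. First let $u$ range over a unit ball. Each supremum is that of a Gaussian process on a bounded subset of $\mathbb R^{O(n)}$. Its variance is at most $C/n$, and the variance of an increment is at most $C/n$ times the distance. This follows from (8) and, for the derivatives, from the bounded moments of unit linear forms under $\pi_j$.

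By Dudley's bound and concentration, the supremum exceeds $C\sqrt l$ with probability at most $e^{-4ln}$ for each $l\ge1$. Now cover the ball of radius $2^l$ by $2^{(l+2)n}$ unit balls, use stationarity and sum over $l$. □

### 4.1 Global Minimum

**Proposition 4.1** *For fixed $\iota,\eta>0$, whp $\min F_0\ge-\mathcal E_\iota-\eta$.*

*Proof* By Lemma 4.1, $F_0>0$ outside a ball of fixed radius. Up to an arbitrarily small error, we may therefore minimize over points $b+u$, where $b$ lies in a subset of $T'$ of bounded cardinality and $u$ in a bounded net $\mathcal U\subset T$ with $|\mathcal U|\le e^{Cn}$. We have $H_0(b)\to0$ in probability and $b^\top A_0b\ge0$. By stationarity, symmetry and concentration, it suffices to bound

$$\mathcal V:=\mathbb E\max_{u\in\mathcal U}\big(H_0(u)-\tfrac12u^\top Au\big).$$

*Comparison with a tree.* Choose $R^2$ larger than all $u^\top\Gamma_ju$ and all $2s_j(\tau_0)$. Append to $u$ the $K$ coordinates $(R^2-u^\top\Gamma_ju)^{1/2}$ and call the result $\tilde u$. Extend $A$ by zero, and extend $\Gamma_j$ by a one in the $j$th new diagonal position. Then $\tilde u^\top\tilde\Gamma_j\tilde u=R^2$ for all $j$.

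Take $\tau_0<\dots<\tau_L$ and a small $y^0>0$. Put $\theta^k=\theta(\tau_k)$, $\theta^{-1}=0$, $\mu_k=\mu(\tau_k)$ and, for $k\ge1$,

$$y^k=y^{k-1}+\mu_k(\theta^k-\theta^{k-1}),\qquad D_k=\sum_j\int_{\theta_j^{k-1}}^{\theta_j^k}\Big(R^2-\frac{\gamma_j^2}{8t^2}\Big)dt .$$

Consider a tree of depth $L$ in which each node of depth $k-1$ has $N_k=\lceil\exp(n\mu_k^2D_k/2)\rceil$ children. Give each node of depth $k\ge0$ a Gaussian vector with covariance $\tilde\Gamma(\theta^k-\theta^{k-1})/n$. For $k\ge1$, give it also a Gaussian scalar with variance $D_k/n$. All these variables are centered and independent. Let $Z_\alpha$ and $Y_\alpha$ be their sums along the path to the leaf $\alpha$.

We compare $H_0(u)+Y_\alpha$ with $\tilde u^\top Z_\alpha$. Suppose that the last common ancestor of $\alpha,\alpha'$ has depth $k$, and put $x_j^2=(\tilde u-\tilde u')^\top\tilde\Gamma_j(\tilde u-\tilde u')$. After multiplication by $n$, the increment of the first process has variance at most

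$$\sum_j\Big[\gamma_jx_j+2R^2(\theta_j^L-\theta_j^k)-\frac{\gamma_j^2}{4\theta_j^k}+\frac{\gamma_j^2}{4\theta_j^L}\Big],$$

and that of the second has variance $\sum_j[\theta_j^kx_j^2+2R^2(\theta_j^L-\theta_j^k)]$.

Since $\gamma x\le\theta x^2+\gamma^2/(4\theta)$, the first exceeds the second by at most $C/\tau_L$. If $u=u'$, it does not exceed it at all. Add to the second process an independent $N(0,C/(n\tau_L))$ variable for each $u$. The Sudakov–Fernique inequality gives

$$\mathcal V+\mathbb E\max_\alpha Y_\alpha\le \mathbb E\max_{\alpha,u}\big(\tilde u^\top Z_\alpha-\tfrac12u^\top Au\big)+C\tau_L^{-1/2}.$$

Choosing the best child at each level shows $\mathbb E\max_\alpha Y_\alpha\ge\sum_k\mu_kD_k-o(1)$. With $P_k=\tilde A+\tilde\Gamma(y^k)\succ0$, the maximum over $u$ on the right is at most $\frac12Z_\alpha^\top P_L^{-1}Z_\alpha+\frac12R^2\sum_jy_j^L$.

*Recursion.* Write $\Lambda_k(\cdot)=(n\mu_k)^{-1}\log \mathbb E\exp(n\mu_k\,\cdot)$. If $Z'$ is the vector at a node of depth $k$ and $Z$ is fixed, a Gaussian integral gives

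$$\Lambda_k\big(\tfrac12(Z+Z')^\top P_k^{-1}(Z+Z')\big)=\tfrac12Z^\top P_{k-1}^{-1}Z+\frac1{2n\mu_k}\log\frac{\det P_k}{\det P_{k-1}}.$$

The last term is at most $\frac12(\theta^k-\theta^{k-1})\cdot\chi(y^{k-1})+o(1)$. Taking a maximum over $N_k$ children adds at most $(n\mu_k)^{-1}\log N_k=\mu_kD_k/2+o(1)$ to $\Lambda_k$.

By Lemma 3.2 and Jensen's inequality, $\mathbb E\le\Lambda_1\le\dots\le\Lambda_L$, also conditionally. So we may apply these bounds successively from the leaves to the root. Collecting terms, we obtain

$$2\mathcal V\le\theta^0\cdot\chi(y^0)+\sum_{k=1}^L\Big[(\theta^k-\theta^{k-1})\cdot\chi(y^{k-1})+\mu_k\int_{\tau_{k-1}}^{\tau_k}s\cdot w\,d\tau\Big]+R^2\sum_jy_j^0+C\tau_L^{-1/2}+o(1).$$

Take $\tau_L$ large, and then $y^0$ and the mesh small. Since $s\cdot y$ vanishes at $\tau_0$ and at infinity, $\int\mu\,s\cdot w\,d\tau=\int e\cdot y\,d\tau$. The right-hand side is therefore at most $2\mathcal E_\iota$ plus an arbitrarily small error. □

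### 4.2 Stationary Points

We call $u$ a *$\delta$-point* of $F_s$ if $|\nabla F_s(u)|\le\delta^3$ and $\nabla^2F_s(u)\succeq-\delta I$. For $\delta\le1$, $s_-\le1$ and $s\in[s_-,s_+]^K$, Lemma 4.1 shows that whp all $\delta$-points satisfy

$$|u|\le Cs_-^{-1/2}. \tag{10}$$

Put $a_j(u)=2\,\partial_{s_j}H_s(u)$. Differentiating (8) and (9) shows that, at each $u$, the Hessian along $T$ is

$$\nabla_T^2F_s=A+\Sigma(a)+\sum_j\sigma_j\Sigma_j^{1/2}W_j\Sigma_j^{1/2}. \tag{11}$$

Here $a_j\sim N(0,\sigma_j^2/n)$, and the $W_j$ are GOE matrices with off-diagonal variance $1/n$. The $a_j$, the $W_j$ and $\nabla_TH_s$ are independent. Thus the second-order condition constrains the rate at which $F_s(u)$ falls when $s$ decreases.

**Proposition 4.2** *Fix $0<s_-<1<s_+$ and $\eta>0$. Let $\delta$ be small enough in terms of these numbers, and let $\iota\le\delta^2$. For any deterministic $\bar s\in[s_-,s_+]^K$, with corresponding $\bar\sigma$, whp every $\delta$-point $u$ of $F_{\bar s}$ has the following properties.*

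*(i) Suppose that $\bar s_j=\max\{s_j(\tau),s_-\}$ for all $j$, with $\tau$ bounded. Let $I=\{j:s_j(\tau)\le s_-\}$. Then, with the curve evaluated at $\tau$,*

$$w\cdot\chi(y)+e\cdot y\le\sum_je_j\,(a_j(u)+\eta)+2\sum_{j\in I}e_j\sigma_j .$$

*(ii) If $\bar s\ge(1+\eta)s(\tau_0)$, then $|a_j(u)-\bar\sigma_j^2\operatorname{tr}(\Sigma_jA^{-1})|\le\eta$ for all $j$.*

*Proof* Our choice of $\delta$ will not depend on the subsequence. We may therefore assume that all scalar parameters and all normalized traces of words in $A,\Sigma_1,\dots,\Sigma_K$ converge. We realize the limits as operators in a von Neumann algebra $\mathcal B$ with a faithful trace, and keep the same letters.

Let $\mathbf w_j$ be standard semicircular elements, free from each other and from $\mathcal B$. Put $A_\delta=A+4\delta$ and

$$M(a)=A_\delta+\Sigma(a)+\sum_j\bar\sigma_j\Sigma_j^{1/2}\mathbf w_j\Sigma_j^{1/2}.$$

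Let $M_n(a)$ be the corresponding matrix with $W_j$ in place of $\mathbf w_j$. We use two standard facts. First, the spectral distribution of $M_n(a)$ converges to that of $M(a)$ [22, Theorem 5.4.5]. Second, if $M(a)$ is positive and invertible, the conditional expectation $\mathcal G$ of $M(a)^{-1}$ onto $\mathcal B$ satisfies the Dyson equation

$$\mathcal G^{-1}=A_\delta+\Sigma(z),\qquad z_j=a_j-\bar\sigma_j^2\psi_j,\qquad\psi_j=\operatorname{tr}(\Sigma_j\mathcal G). \tag{12}$$

This is proved in [23, Chaps. 9 and 10] for $M(a)+t$ with large $t$, and it extends to $t\ge0$ by analyticity.

Call $a$ *admissible* if $M(a)\succeq\delta$ and

$$\Theta(a):=\operatorname{tr}\log M(a)-\operatorname{tr}\log A_\delta-\sum_j\frac{a_j^2}{2\bar\sigma_j^2}\ge-C_1\delta,$$

where $C_1$ is chosen below.

*Step 1: whp, at every $\delta$-point, $a(u)$ is within $C\delta$ of an admissible vector.* Suppose that some $\delta$-point violates this. Move its $T'$-component to the nearest point $b$ of a $\delta^4$-net, and call the result $u_0$. By (10), there are boundedly many possible $b$, so we may fix one. Let $F$ be the restriction of $F_{\bar s}$ to $b+T$.

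By Lemma 4.1, $|\nabla F(u_0)|\le2\delta^3$. Moreover, throughout the ball of radius $r=c\delta$ around $u_0$,

$$2\delta\preceq\nabla^2F+4\delta\preceq C,\qquad |a|\le C,\qquad a\text{ is not admissible}. \tag{13}$$

On this ball, the map $\mathcal T(u)=\nabla F(u)-\nabla F(u_0)+4\delta(u-u_0)$ is $2\delta$-strongly monotone. So its image contains the open ball of radius $2\delta r$ around the origin. Expanding the square and using $\nabla^2F\succeq-2\delta$ gives $|\nabla F(u)-\nabla F(u_0)|\le|\mathcal T(u)|$. A change of variables now yields

$$\int_{b+T}1_{\{|\nabla F|\le2\delta r+2\delta^3\}}\,1_{(13)}\,\det(\nabla^2F+4\delta)\,du\ \ge\ \operatorname{vol}(2\delta r\,\mathbb B),$$

where $\mathbb B$ is the unit ball of $T$. By stationarity, $\int_{b+T}P(|\nabla F(u)|\le t)\,du=\operatorname{vol}(t\mathbb B)/\det A$. Markov's inequality and the independence in (11) therefore bound the probability of the displayed inequality by

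$$(1+C\delta)^m(\det A)^{-1}\,\mathbb E\big[1_{(13)}\det M_n(a)\big]. \tag{14}$$

Fix $a$ with $|a|\le C$. By the Hoffman–Wielandt inequality, the $1$-Wasserstein distance between the spectral distributions of $M_n(a)$ and $M(a)$ is a $C/n$-Lipschitz function of standard Gaussian variables. It exceeds any fixed tolerance with probability at most $e^{-cn^2}$, uniformly in $a$. This event contributes at most $C^ne^{-cn^2}$ to (14).

By compactness in $a$, we may take the tolerance so small that, outside this event, $M_n(a)\succeq2\delta$ implies both $M(a)\succeq\delta$ and $m^{-1}\log\det M_n(a)\le\operatorname{tr}\log M(a)+\delta$. Then (13) forces $\Theta(a)<-C_1\delta$. Integrating against the density of $a$ bounds the rest of (14) by $\exp(n(C-C_1)\delta+o(n))$. We take $C_1=C+1$.

*Step 2: properties of an admissible $a$.* Let $\bar\sigma=\operatorname{diag}(\bar\sigma_j)$, $\bar Q_{jl}=\operatorname{tr}(\Sigma_j\mathcal G\Sigma_l\mathcal G)$ and $P_{jl}=\operatorname{tr}(\Sigma_jM^{-1}\Sigma_lM^{-1})$. The Jacobian of $\psi$ in $a$ is $-P$. By (12), it is also $-\bar Q(I+\bar\sigma^2P)$. Since $P\succeq0$,

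$$\bar\sigma\bar Q\bar\sigma=\bar\sigma P\bar\sigma\,(I+\bar\sigma P\bar\sigma)^{-1}\preceq I. \tag{15}$$

In particular, $0\le\psi_j\le1/\bar\sigma_j$ and $|z|\le C$. Next,

$$\operatorname{tr}\log M(a)=\operatorname{tr}\log(A_\delta+\Sigma(z))+\tfrac12\sum_j\bar\sigma_j^2\psi_j^2 . \tag{16}$$

Indeed, if $A_\delta$ is replaced by $A_\delta+t$, both sides have derivative $\operatorname{tr}\mathcal G$ in $t$, and both equal $\log t+o(1)$ as $t\to\infty$.

*Step 3: proof of (i).* Let $\alpha=1+5\delta/\kappa$ and $\hat z=z/\alpha$. Since $\iota\le\delta^2$, for small $\delta$ we have $\alpha(A+\Gamma(\hat z))\succeq\mathcal G^{-1}$. Together with $\mathcal G\preceq1/\delta$, this gives

$$\hat z_j+\bar\sigma_j^2\chi_j(\hat z)\le a_j+C\delta.$$

Add $\sigma_j$ to $\hat z_j$ for each $j\in I$, and call the result $\tilde z$. Then $\chi(\tilde z)\le\chi(\hat z)$, and $\chi_j(\tilde z)\le1/\sigma_j$ for $j\in I$. For $j\notin I$ we have $\sigma_j=\bar\sigma_j$. Hence, for all $j$,

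$$\tilde z_j+\sigma_j^2\chi_j(\tilde z)\le a_j+C\delta+2\sigma_j1_{\{j\in I\}}.$$

Multiply by $e_j$ and sum. The left-hand side becomes $e\cdot\tilde z+w\cdot\chi(\tilde z)$. This is a convex function of $\tilde z$ on $\{A+\Gamma(\tilde z)\succ0\}$. Its gradient $e-Q(\tilde z)w$ vanishes at $y$, so it is minimal there. With Step 1, this proves (i).

*Step 4: proof of (ii).* Let $Y=A_\delta^{-1/2}\Sigma(z)A_\delta^{-1/2}$. By (12) and (16),

$$\Theta(a)=\operatorname{tr}\big[\log(1+Y)-Y(1+Y)^{-1}\big]-\tfrac12|\bar\sigma^{-1}z|^2.$$

For $x>-1$ we have

$$\log(1+x)-\frac x{1+x}\le\frac{x^2}6+\frac{x^2}{3(1+x)^2}.$$

Indeed, with $t=1/(1+x)$, the derivative of the difference is $x(\frac13+\frac23t^3-t^2)$, which has the sign of $x$.

By (15), $\operatorname{tr}[Y^2(1+Y)^{-2}]=z^\top\bar Qz\le|\bar\sigma^{-1}z|^2$. The matrix with entries $\operatorname{tr}(\Sigma_jA^{-1}\Sigma_lA^{-1})$ lies entrywise between $0$ and $Q(0)$. So Lemma 3.1(a) at $\tau_0$ gives

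$$\operatorname{tr}Y^2\le\operatorname{tr}\big[(A^{-1}\Sigma(z))^2\big]\le(1+\eta)^{-3/2}|\bar\sigma^{-1}z|^2.$$

Altogether, $-C_1\delta\le\Theta(a)\le-c|z|^2$, where $c$ depends on $\eta$. Thus $z=O(\sqrt\delta)$, and (12) gives (ii). □

**Corollary 4.1** *Let $\eta>0$, and let $\iota$ be small enough in terms of $\eta$. There are $\delta>0$ and $N_0$ with the following property. For each $N\ge N_0$ there are boundedly many grid points $s^1\ge\dots\ge s^L$ and numbers $c_1,\dots,c_L$ with $\sum_kc_k\ge\mathcal E_\iota-\eta$ such that, with $s^{L+1}=0$, whp*

- *$F_{s^1}(u)\le\eta$ at every $\delta$-point of $F_{s^1}$;*
- *$F_{s^{k+1}}(u)\le F_{s^k}(u)-c_k$ at every $\delta$-point of $F_{s^k}$, for $k=1,\dots,L$.*

*Proof* We choose, in this order, a large integer $s_+$, a small $s_-$, a small $\eta'$, a number $\delta'$ given by Proposition 4.2 for $\eta'$, any $\iota\le\delta'^2$, and a small step $\Delta$. By Lemma 3.1(c), we may assume $s_+\ge2s_j(\tau_0)$. Put $\bar s_j(\tau)=\max\{s_j(\tau),s_-\}$.

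Go along the segment from $s_+\mathbf 1$ to $(1+\eta')\bar s(\tau_0)$, make one step to $\bar s(\tau_0)$, and follow $\bar s(\tau)$ until it reaches $s_-\mathbf 1$. Divide the first and third parts into $O(1/\Delta)$ steps of parameter length at most $\Delta$. Include among the division points the times at which a coordinate reaches $s_-$. Round these points up to the grid, where $N\ge N_0:=\max\{s_+,\Delta^{-2}\}$.

Put $\delta=\delta'/2$. By Lemma 4.1 and (10), a $\delta$-point for a rounded parameter is a $\delta'$-point for the unrounded one.

At $s^1=s_+\mathbf 1$, Lemma 4.1 gives $|u|\le C(s_+^{-1/4}+\delta)$ for every $\delta$-point. Since $H_{s^1}(0)\to0$ in probability, the first claim follows.

In a step of the first or third part, from $\bar s$ to $\bar s'$ before rounding, the value at $u$ falls by $\frac12a(u)\cdot(\bar s-\bar s')+O(\Delta^2)$. We take for $c_k$ the deterministic lower bound supplied by Proposition 4.2. The middle step costs $O(\eta')$. The total length of the path is at most $Ks_+$, so the errors due to $\eta'$, $\iota$ and $\Delta$ are arbitrarily small. Apart from them, the $c_k$ add up as follows.

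On the segment, Proposition 4.2(ii) and $\sigma_j^2=-d\theta_j/ds_j$ give

$$\tfrac12\theta(\tau_0)\cdot\chi(0)-O\big(s_+^{-1/2}+s_-^{1/4}\big).$$

Here a row with $s_j(\tau_0)<s_-$ may be omitted, because $\theta_j\chi_j\le\theta_j/\sigma_j=O(s_-^{1/4})$.

On the curve, Proposition 4.2(i) gives the integral term of (6), with a loss of at most

$$\sum_j\int_0^{s_-}\big(\sigma_j+\tfrac12a_{\max}\big)\,ds_j=O(s_-^{1/5}).$$

Here $a_{\max}=Cs_-^{-3/4}\sqrt{\log(1/s_-)}$ bounds $|a_j(u)|$ for $j\in I$, by Lemma 4.1 and (10). The loss also covers the remaining tail of (6), since Lemma 3.1(c) gives $w\cdot\chi+e\cdot y\le2\sum_je_j\sigma_j$.

Finally, by Lemma 4.1 and (10), the step from $s^L$ to $0$ costs $O(s_-^{1/5})$. The constants in the last three error terms depend only on $\kappa$ and $K$. This completes the proof. □

## 5 Relations Between the Sampled and the Limiting Problem

We fix $N$ and let $s$ be a grid point or zero. Put $\ell=\log(1/h)$ and $\rho=h^{1/100}$. The symbol $\tilde O$ hides constants and fixed powers of $\ell$.

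Let $p_s=\mathbb E\hat p_s$ and $\nu_s=\hat p_s-p_s$. With independent standard normal $\zeta_j$,

$$p_s(x)=P\Big(\max_{j\in J}\big(g_j(x,\xi)+h\sqrt{s_j}\,\zeta_j\big)>0\Big).$$

On $U$, this is a smooth function of the $r_j$ and of the Gram matrix plus $h^2\operatorname{diag}(s)$. So $p_s$ is bounded in $C^3(U)$, and $p_s-p=O(h^2)$ in $C^1(U)$. On all of $X$, the condition $|v_j|+|r_j|\ge\kappa$ gives $P(|g_j|\le t)\le Ct$, and hence $p_s-p=O(h)$.

The sampled counterpart of $F_s$ is

$$\hat F_s(u)=\tfrac12u^\top A_0u+h^{-2}\big(\nu_s(x^*+hu)-\nu_0(x^*)\big).$$

The next two lemmas are proved in the Appendix.

**Lemma 5.1** *Whp, $\nu_s=\tilde O(h^{3/2})$ on $X$, and on $U$*

$$|\nu_s(x)-\nu_s(x')|=\tilde O\big(h^{3/2}|x-x'|^{1/2}+h^3\big).$$

*If $s\ne0$, then moreover $\nabla\nu_s=\tilde O(h)$ and $\nabla^2\nu_s=\tilde O(1)$ on $U$. For a step $\Delta$ with $|\Delta|\le h$, the second-order Taylor expansion of $\nu_s$ has remainder $\tilde O(|\Delta|^3/h+h|\Delta|^2)$.*

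In particular, for $|u|,|u'|=\tilde O(1)$,

$$|\hat F_s(u)-\hat F_s(u')|=\tilde O\big(|u-u'|^{1/2}+h\big). \tag{17}$$

**Lemma 5.2** *Let $\Psi(F)=\max_a\min_b\Psi_{ab}(F)$, with $\exp(\tilde O(n))$ pairs $(a,b)$. Suppose that each $\Psi_{ab}(F)$ is a constant plus at most two terms $\pm F_s(u)$ with $|u|=\tilde O(1)$. If $\Psi(F)\le0$ whp, then $\Psi(\hat F)\le\rho^3$ whp.*

Write $x=x^*+h\,u(x)+t(x)\,\mathbf n$, where $u(x)\in T_0$ and $\mathbf n=\nabla p(x^*)/|\nabla p(x^*)|$. We call $x$ *central* if $u(x)=\tilde O(1)$ and $t(x)=\tilde O(h^{3/2})$. Put

$$V(x)=h^{-2}\Big(\frac{f(x)-f^*}\lambda+\varepsilon-\hat p_0(x^*)\Big),\qquad \beta_s=h^{-2}\big(p_s(x^*)-\varepsilon\big).$$

**Lemma 5.3** *If $c_0=c_0(\kappa,K)$ is small, the following holds whp.*

*(a) For central $x$, we have $V(x)+h^{-2}(\hat p_s(x)-\varepsilon)=\hat F_s(u(x))+\beta_s+\tilde O(h^{1/4})$.*

*(b) For central $x$, the point $R_s(x)$ exists and $V(R_s(x))\le\hat F_s(u(x))+\beta_s+\tilde O(h^{1/4})$.*

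*(c) Feasible points of (2) with $V\le1$ are central.*

*(d) Second-order points $x$ of (3) with $f(x)\le f^*+c_0$ are central. They satisfy $\hat F_s(u')\ge\hat F_s(u(x))-\tilde O(\rho^3)$ whenever $|u'-u(x)|\le2\rho$.*

*Proof* (a) Taylor's formula gives

$$(f(x)-f^*)/\lambda+p(x)-\varepsilon=\tfrac12h^2u^\top A_0u+\tilde O(h^{5/2}). \tag{18}$$

Further, $p_s(x)-p(x)=h^2\beta_s+\tilde O(h^3)$ and $\nu_s(x)=\nu_s(x^*+hu)+\tilde O(h^{9/4})$. Adding these relations gives (a).

(b) We have $p(x)=\varepsilon+\tilde O(h^{3/2})$, and $p$ decreases at rate at least $c$ along $\nabla f(x)$. So, for a suitable $t_*=\tilde O(h^{3/2})$, the point $x-t_*\nabla f(x)$ is infeasible and $x+t_*\nabla f(x)$ is feasible. Since $\hat p_s$ is lower semicontinuous, there is a first feasible point between them. It is central, and by Lemma 5.1 it has $\hat p_s\ge\varepsilon-\tilde O(h^3)$. Now apply (a) and (17).

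(c) Both $f(x)-f^*$ and $p(x)-\varepsilon$ are at most $\tilde O(h^{3/2})$. Assumption 2.1(c) gives $|x-x^*|=\tilde O(h^{3/4})$. The first-order expansions of $f$ and $p$ then give $t(x)=\tilde O(h^{3/2})$. The second-order expansion of $f/\lambda+p$ and Lemma 5.1 give

$$1\ge V(x)\ge c|u(x)|^2-\tilde O\big(1+|u(x)|^{1/2}\big).$$

Hence $u(x)=\tilde O(1)$.

(d) By Assumption 2.1(c), $D:=|x-x^*|\le\sqrt{c_0/\kappa}$. Lemma 5.1 gives $p(x)=\varepsilon+\tilde O(h^{3/2})$ and $\nabla f(x)+\lambda'\nabla p(x)=\tilde O(h)$. It follows that

$$|t(x)|\le CD^2+\tilde O(h^{3/2}),\qquad |\lambda'-\lambda|\le CD+\tilde O(h).$$

Projecting the gradient relation onto $T_0$ gives $h|u(x)|\le CD^2+\tilde O(h)$. These constants $C$ depend only on $\kappa$ and $K$. For small $c_0$ we get $D=\tilde O(h)$, so $x$ is central and $\lambda'=\lambda+\tilde O(h)$.

Given $u'$, choose $t'=\tilde O(h^2)$ so that $\Delta=h(u'-u(x))+t'\mathbf n$ is orthogonal to $\nabla\hat p_s(x)$. By (4) and Lemma 5.1, the step $\Delta$ lowers $f+\lambda'\hat p_s$ by at most $\tilde O(h^2\rho^3)$. It changes $\hat p_s$ by $\tilde O(h^2)$, so the same bound holds with $\lambda$ in place of $\lambda'$. Now apply (a) at $x$ and at $x+\Delta$. □

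*Proof of Theorem 2.1* Fix $\eta>0$, and take $\iota$, $\delta$ and $N$ as in Corollary 4.1. Let $R=\tilde O(1)$ bound $|u(x)|$ for the points in Lemma 5.3(c) and (d). Let $\mathcal U$ be an $h$-net of the ball of radius $R+2$ in $T_0$, with $|\mathcal U|=\exp(\tilde O(n))$.

*Lower bound.* Apply Lemma 5.2 and Proposition 4.1 to $\Psi(F)=\max_{u\in\mathcal U}(-\mathcal E_\iota-\eta-F_0(u))$. Together with (17) and Lemma 5.3(a) and (c), this shows that whp

$$V(x)\ge-\mathcal E_\iota-2\eta\quad\text{for all feasible points of (2)}. \tag{19}$$

*The algorithm is well defined.* By Lemma 5.3(b) at $x^*$, problem (3) has feasible points with $f\le f^*+c_0$. They form a compact subset of a small ball around $x^*$, on which $\nabla f$ and $\nabla\hat p_s$ do not vanish. So (3) has a global minimizer, and it is a second-order point. By induction and Lemma 5.3(b) and (d), all points of the pool are central and all warm starts have objective $f^*+o(1)$.

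*Upper bound.* For each $k$ consider

$$\Psi(F)=\max_{\substack{u\in\mathcal U\\|u|\le R+1}}\min\Big\{F_{s^{k+1}}(u)-F_{s^k}(u)+c_k,\ \min_{\substack{u'\in\mathcal U\\|u'-u|\le\rho}}\big(F_{s^k}(u')-F_{s^k}(u)+\rho^{5/2}\big)\Big\}.$$

Suppose that the second entry is positive at $u$. By Lemma 4.1, $F_{s^k}\ge F_{s^k}(u)-2\rho^{5/2}$ on the ball of radius $\rho/2$ around $u$. Taylor's formula then gives $\nabla F_{s^k}(u)=\tilde O(\rho)$ and $\nabla^2F_{s^k}(u)\succeq-\tilde O(\rho^{1/2})I$. So $u$ is a $\delta$-point, and the first entry is nonpositive by Corollary 4.1. Thus $\Psi(F)\le0$ whp, and Lemma 5.2 gives $\Psi(\hat F)\le\rho^3$ whp.

Let $x^k$ be the point that a run computes for $s^k$, and put $u^k=u(x^k)$. At the net point nearest to $u^k$, the second entry for $\hat F$ exceeds $\rho^3$, by Lemma 5.3(d) and (17). Hence

$$\hat F_{s^{k+1}}(u^k)\le\hat F_{s^k}(u^k)-c_k+o(1).$$

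The same argument, with first entry $F_{s^1}(u)-\eta$, gives $\hat F_{s^1}(u^1)\le\eta+o(1)$.

When $s^{k+1}$ is processed, $x^k$ is in the pool. So $f(x^{k+1})\le f(R_{s^{k+1}}(x^k))$, and Lemma 5.3(a) and (b) give

$$\hat F_{s^{k+1}}(u^{k+1})\le\hat F_{s^{k+1}}(u^k)+o(1).$$

Likewise, $V(\bar x)\le\hat F_0(u^L)+o(1)$. Summing over $k$, we find that whp every run satisfies

$$V(\bar x)\le-\mathcal E_\iota+3\eta. \tag{20}$$

Since $\lambda\le\kappa^{-2}$ and $\eta$ is arbitrary, (19) and (20) prove (i). For large $n$, let $-\mathcal E$ be a median of the minimum of $V$ over the feasible set of (2). Then (19), (20) and Lemma 3.1(c) give (ii) and (iv).

For (iii), put $q(u)=\frac12u^\top A_0u$ and $\hat u=u(\hat x)$, and fix $\alpha>0$. By scaling, $\min(\alpha q+H_0)$ has the law of $\alpha^{-1/3}\min F_0$. The argument for (19) therefore gives

$$\hat F_0(\hat u)+(\alpha-1)q(\hat u)\ge-\alpha^{-1/3}\mathcal E-o_P(1).$$

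By (ii) and Lemma 5.3(a), $\hat F_0(\hat u)\le-\mathc E+o_P(1)$. Letting $\alpha$ tend to $1$ from both sides yields $q(\hat u)=\mathcal E/3+o_P(1)$. Now (iii) follows from (18) and (ii). □

## 6 Conclusions

Under Assumption 2.1, regularization with one parameter per row solves a sampled joint chance constrained problem to global optimality on the scale $(n/S)^{2/3}$. It does not matter which second-order points the descent method returns. The same analysis gives the optimal value and the loss of reliability caused by solving the sample exactly.

The result is asymptotic, and we give no explicit bound on $N_0$. We have not treated a growing number of rows, active deterministic constraints, or the exponential regularizing function used in [1]. That function does not satisfy the heat equation, on which relation (11) rests.

## Appendix

*Proof of Lemma 5.1* Let $P_S$ be the empirical measure. Consider the sets which, for each value of $J$, are Boolean combinations of at most $4K$ half-spaces. Their class has VC dimension $O(n)$. The relative Vapnik–Chervonenkis inequality [24, Theorem 5.1] gives, whp and for all such sets $E$,

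$$|P_S(E)-P(E)|\le C\big(\sqrt{P(E)h^3\ell}+h^3\ell\big). \tag{21}$$

For fixed $\zeta$, the violation set $\{\max_{j\in J}(g_j+h\sqrt{s_j}\zeta_j)>0\}$ belongs to this class. For $x,x'\in U$, the symmetric difference of two violation sets has probability at most $C(1+|\zeta|)|x-x'|$. Averaging (21) over $\zeta$ proves the first two claims.

For the others, regard $\nu_s$ as a function of the coefficients $(v_j,r_j)_j$. Along a line of unit speed in these coefficients, $g_j$ changes at a rate $q_j$, which is a linear form in $(\xi,-1)$ of norm at most one. Split $\nu_s$ into two parts, according to whether $\max_j|q_j|\le\ell$ or not.

For $k=1,2,3$, the $k$th derivative of the first part is $O(h^{-k})$ times a bounded number of terms

$$(P_S-P)\Big[1_{\{J=J_0\}}1_{\{\max_j|q_j|\le\ell\}}\prod_{j\in J_0}\Phi^{(k_j)}\Big(-\frac{g_j}{h\sqrt{s_j}}\Big)q_j^{k_j}\Big],\qquad\sum_jk_j=k.$$

Write the positive and negative parts of each factor as integrals of indicators of their superlevel sets. Some $k_j$ is positive, and the level set of that factor at height $t$ has probability at most $Ch\sqrt{\log(2/t)}$. By (21), each term is $\tilde O(h^2)$. So the $k$th derivative is $\tilde O(h^{2-k})$.

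By (21), the second part involves at most $Cn\ell$ scenarios. By Gaussian concentration and a union bound, whp every submatrix of $((\xi_i^\top,-1))_i$ with that many rows has squared norm at most $Cn\ell^2$. Hence

$$(P_S+P)\Big[\max_jq_j^2\,1_{\{\max_j|q_j|>\ell\}}\Big]=\tilde O(h^3).$$

The first two derivatives of the second part are therefore $\tilde O(h^2)$ and $\tilde O(h)$.

This proves the claims in the coefficient variables. Composition with the maps $(v_j,r_j)$, which are bounded in $C^3$, preserves them. □

*Proof of Lemma 5.2* We first compare covariances. Let $E,E'$ be the violation sets at $(x^*+hu,s)$ and $(x^*+hu',s')$, with independent $\zeta,\zeta'$. We claim that

$$P(E\triangle E')=h\sum_jd_j(u-u',s_j+s_j')+\tilde O(h^2). \tag{22}$$

The $j$th row defining $E$ equals $Z_j+hD_j+h^2R_j$, where $Z_j=g_j(x^*,\xi)$ and $D_j=\nabla_xg_j^\top u+\sqrt{s_j}\zeta_j$. Outside an event of probability $h^2$, the Gaussian variables $D_j,R_j$ and their analogues for $E'$ are $\tilde O(1)$. Two different $Z_j$ are both $\tilde O(h)$ with probability $\tilde O(h^2)$.

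Fix $j$, and subtract from $D_j,D_j',Z_l$ the multiples of $Z_j$ that make them independent of $Z_j$. The resulting variables $\bar D_j,\bar D_j',\bar Z_l$ have the conditional law given $Z_j=0$. Up to probability $\tilde O(h^2)$, the set $E\triangle E'$ is thus the disjoint union over $j$ of the events

$$j\in J,\qquad \bar Z_l\le0\ \text{ for }l\in J\setminus\{j\},\qquad -Z_j\text{ lies between }h\bar D_j\text{ and }h\bar D_j'.$$

Integrating the Lipschitz density of $Z_j$ proves (22).

For the violation set $E_0$ at $(x^*,0)$, we have

$$2(1_E-1_{E_0})(1_{E'}-1_{E_0})=1_{E\triangle E_0}+1_{E'\triangle E_0}-1_{E\triangle E'}.$$

Together with (8), (22) and $Sh^3=n$, this shows that the covariances of $\hat F$ and $F$ differ by $\tilde O(h/n)$. Their means agree. Moreover, the centered vector $(\Psi_{ab}(\hat F))_{a,b}$ is a sum of $S$ independent vectors $X^i$ with

$$|X^i_{ab}|\le Ch/n,\qquad \mathbb E|X^i_{ab}|^3=\tilde O(h^4/n^3).$$

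We now adapt the interpolation of [25] from maxima to max-min functions. Let $\beta=n\rho^{-4}$ and

$$\Psi_\beta(x)=\frac1\beta\log\sum_a\Big(\sum_be^{-\beta x_{ab}}\Big)^{-1}.$$

This differs from $\max_a\min_bx_{ab}$ by $\tilde O(\rho^4)$. Let $\Xi$ be $\Psi_\beta$ followed by a smooth step that rises from $0$ at $\rho^3/3$ to $1$ at $2\rho^3/3$.

The first derivatives of $\Psi_\beta$ are products of a probability weight in $a$ and a conditional probability weight in $b$. Differentiating these weights shows that, for $k\le3$, the $k$th derivatives of $\Xi$ at $x$ are dominated by a nonnegative array with sum at most $C\rho^{-3}\beta^{k-1}$. The weights change by bounded factors when $x$ moves by $1/\beta$ in the maximum norm. So the same array works on that neighborhood. Note that $\beta\|X^i\|_\infty\to0$.

Interpolate by multiplying the centered sample vector by $\sqrt t$ and an independent copy of the centered Gaussian vector by $\sqrt{1-t}$. Differentiate $\mathbb E\,\Xi$ in $t$. Integrate the Gaussian term by parts, and expand the $i$th sample term around the point with $X^i$ removed. The first-order terms vanish. The second-order terms cancel up to the difference of covariances, once $X^i$ is put back at the cost of another third-order term. By Hölder's inequality,

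$$|\mathbb E\,\Xi(\hat F)-\mathbb E\,\Xi(F)|\le\rho^{-3}\beta\,\tilde O(h/n)+S\rho^{-3}\beta^2\,\tilde O(h^4/n^3)=\tilde O(h\rho^{-11})\to0.$$

Hence $P(\Psi(\hat F)>\rho^3)\le P(\Psi(F)>0)+o(1)$. □

## References

1. Adam, L., Branda, M.: Nonlinear chance constrained problems: optimality conditions, regularization and solvers. J. Optim. Theory Appl. **170** (2016)
2. Adam, L., Branda, M., Heitsch, H., Henrion, R.: Solving joint chance constrained problems using regularization and Benders' decomposition. Ann. Oper. Res. **292** (2020)
3. Luedtke, J., Ahmed, S.: A sample approximation approach for optimization with probabilistic constraints. SIAM J. Optim. **19** (2008)
4. Luedtke, J., Ahmed, S., Nemhauser, G.: An integer programming approach for linear programs with probabilistic constraints. Math. Program. **122** (2010)
5. Peña-Ordieres, A., Luedtke, J., Wächter, A.: Solving chance-constrained problems via a smooth sample-based nonlinear approximation. SIAM J. Optim. **30** (2020)
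6. Kannan, R., Luedtke, J.: A stochastic approximation method for approximating the efficient frontier of chance-constrained nonlinear programs. arXiv:1812.07066
7. Cui, Y., Liu, J., Pang, J.-S.: Nonconvex and nonsmooth approaches for affine chance-constrained stochastic programs. arXiv:2203.00175
8. Li, Z., Jiang, N., Jiang, R.: Solving chance constrained programs via a penalty based difference of convex approach. arXiv:2603.13129
9. Kim, J., Pollard, D.: Cube root asymptotics. Ann. Stat. **18** (1990)
10. Fyodorov, Y.V., Sommers, H.-J.: Classical particle in a box with random potential: exploiting rotational symmetry of replicated Hamiltonian. Nucl. Phys. B **764** (2007)
11. Klimovsky, A.: High-dimensional Gaussian fields with isotropic increments seen through spin glasses. arXiv:1108.5300
12. Ben Arous, G., Kivimae, P.: The Larkin mass and replica symmetry breaking in the elastic manifold. arXiv:2410.22601
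13. Subag, E.: Following the ground states of full-RSB spherical spin glasses. Commun. Pure Appl. Math. **74** (2021)
14. Sellke, M.: The threshold energy of low temperature Langevin dynamics for pure spherical spin glasses. Commun. Pure Appl. Math. **77** (2024)
15. Huang, B., Sellke, M.: Algorithmic threshold for multi-species spherical spin glasses. arXiv:2303.12172
16. Montanari, A., Zhou, K.: Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time? arXiv:2406.02970
17. Huang, B., Sellke, M., Sun, N.: Algorithmic threshold for high-dimensional projection pursuit I: general theory. arXiv:2608.29416
18. Guerra, F.: Broken replica symmetry bounds in the mean field spin glass model. Commun. Math. Phys. **233** (2003)
19. Fyodorov, Y.V.: Complexity of random energy landscapes, glass transition, and absolute value of the spectral determinant of random matrices. Phys. Rev. Lett. **92**, 240601 (2004)
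20. Xu, H., Zeng, Q.: Hessian spectrum at the global minimum and topology trivialization of locally isotropic Gaussian random fields. arXiv:2210.15254
21. Adler, R.J., Taylor, J.E.: Random Fields and Geometry. Springer, New York (2007)
22. Anderson, G.W., Guionnet, A., Zeitouni, O.: An Introduction to Random Matrices. Cambridge University Press, Cambridge (2010)
23. Mingo, J.A., Speicher, R.: Free Probability and Random Matrices. Springer, New York (2017)
24. Boucheron, S., Bousquet, O., Lugosi, G.: Theory of classification: a survey of some recent advances. ESAIM Probab. Stat. **9** (2005)
25. Chernozhukov, V., Chetverikov, D., Kato, K.: Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. Ann. Stat. **41** (2013)
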